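# The Optimal Momentum Speed-Up of Q-Learning under Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far momentum can lower the joint spectral radius (JSR) of the mean dynamics of Q-learning under nonuniform sampling. Let $\kappa$ be the ratio of the largest to the smallest sampling probability. For every discount factor $\gamma$ close enough to one, the best worst-case JSR of a constant-coefficient momentum recursion is $1-\kappa^{-1/\nu_\gamma+o(1)}$. Here $\nu_\gamma\in(1,2)$ is the order at which the Mittag-Leffler function $E_\nu(-t)$, $t\ge0$, has total variation $1/\gamma$. The lower bound holds on one explicit instance for each $\kappa$, and it allows any finite memory, any tuning, and the residual weighting correction. The upper bound is attained by a fractional heavy-ball recursion, for every discount factor and without a projected-gap assumption. We also show that, for every $\gamma$, switching makes the exponent strictly worse than a fixed-policy eigenvalue analysis predicts.

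## 1 Introduction

Q-learning [1] updates each state-action pair as often as that pair is sampled. Its mean dynamics therefore multiply the Bellman residual by the diagonal matrix $D$ of sampling probabilities. With step-size $1/d_{\max}$, they contract at the rate $1-(1-\gamma)/\kappa$, where $\kappa=d_{\max}/d_{\min}$.

Lee [2] added heavy-ball momentum to these dynamics, together with a rank-one correction of $D$ that gives all policy modes a common eigenvector. Under a projected-gap assumption, the resulting heavy-ball corrected Q-learning (HBCQL) has a strictly smaller joint spectral radius (JSR) than the same recursion without momentum. The size of the gain is not quantified, and the argument accelerates only the common direction.

This paper asks how strong a JSR certificate of this kind can be. We allow any finite number of momentum terms, past residuals and rank-one corrections. For $\gamma$ close to one, the best JSR that can be guaranteed is

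$$
1-\kappa^{-1/\nu_\gamma+o(1)},\qquad\text{where}\quad \min_{t\ge0}E_{\nu_\gamma}(-t)=-\frac{1-\gamma}{2\gamma},
$$

and $E_\nu$ is the Mittag-Leffler function. A polynomial acceleration in all directions is thus possible, whereas HBCQL gains at most a constant factor in the worst case. The correction does not improve the exponent.

The exponent is set by switching. As $\gamma\to1$,

$$
1-\frac1{\nu_\gamma}\sim\frac{1-\gamma}{2}\log\frac1{1-\gamma}.
$$

If the policy is frozen, a much larger saving, of order $\sqrt{1-\gamma}$, is available. The lower bound therefore cannot come from the eigenvalues of individual modes. We obtain it from a maximum principle that compares an arbitrary recursion with a fractional one as the sampling weight decreases.

As in [2], we study deterministic mean dynamics and measure them by the JSR. The upper bound applies to the actual nonlinear iterates. The lower bounds concern arbitrary switching, and we do not claim that greedy trajectories attain them. Methods that divide by the sampling probabilities, freeze a target, or vary their coefficients in time are outside the class considered.

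## 2 Related work

The closest works are [2] and its unweighted companion [3], which leaves the $D$-weighted recursion for future study. We take the switched linear system (SLS) representation from them. Goyal and Grand-Clément [4] show that first-order methods cannot improve on value iteration in the worst case. That result concerns the horizon, while ours concerns $\kappa$.

Akian et al. [5] characterize the spectra on which multi-step value iteration accelerates, and they note that these conditions have no known analogue for control. Matching a recursion to a spectral region is a classical approach; see [6] for an account in games and [7] for potential-theoretic lower bounds under relative gradient errors. Our fixed-policy benchmark is a calculation of this type, and we do not claim it as new.

The fractional recursion also has precedents. A loop $s^{-\nu}$ has an overshoot that does not depend on the gain. This is Bode's ideal loop [8], which underlies Oustaloup's CRONE design [9]. Yarotsky [10] uses the same fractional behavior to accelerate stochastic gradient descent on quadratics. The principle that robustness to time-varying perturbations is governed by an $\ell_1$ norm is due to Dahleh and Ohta [11] and Khammash and Pearson [12]. Section 6 realizes it inside a finite Markov decision process.

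The main new step is the converse: under an $\ell_1$ constraint close to one over a range of gains, no linear recursion has a better exponent than the fractional one. We know of no earlier result of this form.

## 3 Preliminaries

### 3.1 Notation

For a power series $T(w)=\sum_ja_jw^j$, let $\|T\|_1=\sum_j|a_j|$. This norm is submultiplicative. For functions on $[0,\infty)$, $\|\cdot\|_1$ is the $L^1$ norm, a hat denotes the Laplace transform, and $(f*g)(t)=\int_0^tf(a)g(t-a)\,da$. Positive and negative parts are written $f^\pm$. For a matrix, $\|B\|_\infty$ is the largest absolute row sum.

### 3.2 Switched linear systems and the joint spectral radius

The JSR of a finite matrix family $\mathcal A$ is

$$
\rho(\mathcal A)=\lim_{k\to\infty}\max_{A_1,\dots,A_k\in\mathcal A}\|A_k\cdots A_1\|^{1/k}.
$$

It is unchanged when $\mathcal A$ is replaced by its convex hull [13, Chapter 1]. Hence every trajectory with modes in the convex hull is $O(r^k)$ for each $r>\rho(\mathcal A)$.

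### 3.3 Discounted Markov decision processes

An *instance* is a finite Markov decision process with discount factor $\gamma\in(0,1)$, together with a positive distribution $d$ on its $n$ state-action pairs. It has *imbalance at most* $\kappa$ if $\lambda_i:=d_i/d_{\max}\ge1/\kappa$ for all $i$. Put $\Lambda=\operatorname{diag}(\lambda_i)$.

Let $F$ be the Bellman optimality operator and $Q^\star$ its fixed point. A stochastic policy $\mu$ defines the stochastic matrix

$$
(P\Pi^\mu x)(s,a)=\sum_{s',a'}P(s'\mid s,a)\,\mu(a'\mid s')\,x(s',a').
$$

A difference of two maxima lies between the smallest and the largest difference of the entries. Hence, as in [2], every $Q$ admits a policy $\mu$ such that

$$
F(Q)-Q^\star=\gamma P\Pi^\mu(Q-Q^\star).\tag{3.1}
$$

### 3.4 Mittag-Leffler functions

For $1\le\nu<2$, define

$$
\phi_\nu(t)=E_\nu(-t^\nu)=\sum_{j\ge0}\frac{(-t^\nu)^j}{\Gamma(\nu j+1)},\qquad h_\nu=-\phi_\nu',\qquad M_\nu=\|h_\nu\|_1 .
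$$

The standard transforms are $\hat\phi_\nu(s)=s^{\nu-1}/(1+s^\nu)$ and $\hat h_\nu(s)=1/(1+s^\nu)$ [14]. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *The function $\nu\mapsto M_\nu$ is continuous and strictly increasing, and $M_1=1$. For $\nu>1$, one has $M_\nu>1/\sin(\pi\nu/2)$, and $h_\nu$ changes sign.*

We may therefore define $\nu_\gamma$ and $\bar\nu_\gamma$ in $(1,2)$ by

$$
M_{\nu_\gamma}=1/\gamma,\qquad \sin(\pi\bar\nu_\gamma/2)=\gamma .
$$

They satisfy $\nu_\gamma<\bar\nu_\gamma$. For $\nu>1$, let $t_\nu$ be the first positive zero of $h_\nu$, and put $\omega_\nu=-\phi_\nu(t_\nu)$.

**Lemma 3.2.** *Let $\sigma=\nu-1>0$ be sufficiently small. Then $h_\nu>0$ on $(0,t_\nu)$ and $h_\nu<0$ on $(t_\nu,\infty)$, so that $M_\nu=1+2\omega_\nu$. As $\sigma\to0$,*

$$
\|h_\nu-e^{-t}\|_1=O(\sigma),\qquad t_\nu\sim\log(1/\sigma),\qquad \omega_\nu\sim\sigma/\log(1/\sigma).
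$$

## 4 Corrected Q-learning with memory

We first state the class of recursions. Write $\Delta_k=F(Q_k)-Q_k$.

> **Algorithm 1** (Deterministic corrected Q-learning with memory)
>
> **Require:** $m\ge0$, real numbers $\alpha_j,\eta_j$, vectors $v_j\in\mathbb R^n$, and $Q_{-m},\dots,Q_0$.
>
> For $k=0,1,\dots$, update
> $$Q_{k+1}=Q_k+\sum_{j=0}^m(\alpha_j\Lambda+v_jd^\top)\Delta_{k-j}+\sum_{j=1}^m\eta_j(Q_{k-j+1}-Q_{k-j}).$$

HBCQL is the case in which the only nonzero coefficients are $\alpha_0=\alpha d_{\max}$, $v_0=\alpha(\delta\mathbf 1-d)$ and $\eta_1=\alpha\eta$, with $\alpha,\delta>0$ and $\eta\ge0$.

Let $x_k=Q_k-Q^\star$. By (3.1), $\Delta_k=u_k-x_k$, where $u_k=\gamma P\Pi^{\mu_k}x_k$. The vector $(x_k,\dots,x_{k-m},\Delta_{k-1},\dots,\Delta_{k-m})$ thus follows an SLS whose mode $A_\mu$ is affine in $\Pi^\mu$. The *JSR of the recursion* is that of the deterministic-policy modes. For HBCQL the stored residuals add only a nilpotent diagonal block, so this is the JSR studied in [2].

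Define

$$
\psi(w)=(1-w)\Big(1-\sum_{j=1}^m\eta_jw^j\Big),\qquad \chi(w)=\sum_{j=0}^m\alpha_jw^{j+1},\qquad T_\lambda=\frac{\lambda\chi}{\psi+\lambda\chi}.
$$

Read $w$ as the unit delay. Whenever the correction terms vanish, coordinate $i$ of the SLS is

$$
(\psi+\lambda_i\chi)\,x(i)=\lambda_i\chi\,u(i).\tag{4.1}
$$

**Definition 4.1.** Let $\rho^\star(\gamma,\kappa)$ be the supremum, over instances of imbalance at most $\kappa$, of the infimum of the JSR over all parameters of Algorithm 1. Let $q_-(\gamma)$ and $q_+(\gamma)$ be the lower and upper limits of

$$
\frac{-\log(1-\rho^\star(\gamma,\kappa))}{\log\kappa}\qquad(\kappa\to\infty).
$$

The parameters in this definition may depend on the whole instance. Standard Q-learning gives $q_+\le1$. A small example shows that HBCQL gives no better exponent.

**Proposition 4.1.** *There is a six-state instance of imbalance $\kappa$ on which every tuning of HBCQL has JSR at least $1-2(1-\gamma)/(\gamma\kappa)$.*

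*Proof.* Use one action, a directed four-cycle with weights $\lambda_i=1$, and two absorbing states with weights $1/\kappa$. The vectors $(1,\mathrm i,-1,-\mathrm i,0,0)$ and $(0,0,0,0,1,-1)$ are eigenvectors of $P$ and $\Lambda$, and $d^\top$ annihilates them. Hence the roots $z_1,z_2$ of $z^2-(1+\eta_1-a)z+\eta_1$ are eigenvalues of the mode, both for $a=\alpha_0(1-\mathrm i\gamma)$ and for $a=\alpha_0(1-\gamma)/\kappa$.

Suppose the JSR is $\rho<1$. Since $z_1z_2=\eta_1\ge0$, the first value of $a$ gives

$$
\alpha_0\gamma=\operatorname{Im}(z_1+z_2)\le\big||z_1|-|z_2|\big|\le1-\eta_1 .
$$

The second gives $(1-\eta_1)/a=(1-z_1)^{-1}+(1-z_2)^{-1}-1\le2/(1-\rho)$. Combining the two proves the claim. ∎

## 5 Fractional heavy-ball Q-learning

The following special case of Algorithm 1 uses one residual and no correction.

> **Algorithm 2** (Deterministic fractional heavy-ball Q-learning)
>
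> **Require:** $\nu\in(1,2)$, $\alpha\in(0,1/4)$, $\kappa\ge1$, and a memory length $m$.
>
> Set $\theta=1-(\alpha^2/\kappa)^{1/\nu}$ and $\eta_j=\sum_{i>j}\left|\binom\nu i\right|\theta^i$. For $k=0,1,\dots$, update
> $$Q_{k+1}=Q_k+\alpha\Lambda\Delta_k+\sum_{j=1}^m\eta_j(Q_{k-j+1}-Q_{k-j}).$$

**Theorem 5.1.** *Let $\gamma\in(0,1)$ and $1<\nu<\bar\nu_\gamma$. There are $\alpha=\alpha(\gamma,\nu)$ and $m=m(\gamma,\nu,\kappa)$ such that, on every instance of imbalance at most $\kappa$:*

1. *every mode $A_\mu$ of Algorithm 2 has spectral radius at most $\theta$;*
2. *if $\nu<\nu_\gamma$, the JSR is at most $\theta$.*

*Consequently, $q_+(\gamma)\le1/\nu_\gamma<1$.*

*Proof.* For $b>0$ and $|z|\le1$, put

$$
R_b(z)=\frac b{b+(1-z)^\nu}=\int_0^\infty h_\nu(t)\,e^{-tb^{-1/\nu}(1-z)}\,dt .
$$

The first expression gives $|R_b(z)|\le1/\sin(\pi\nu/2)$. The coefficients of $e^{-x(1-z)}$ form a Poisson distribution, so the second gives $\|R_b\|_1\le M_\nu$.

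By unimodality, $\|(1-z)e^{-x(1-z)}\|_1$ is twice the largest Poisson probability, which tends to zero as $x\to\infty$. Dominated convergence yields $\|(1-z)R_b\|_1\to0$ as $b\to0$.

First take $m=\infty$. Then $\psi(w)=(1-\theta w)^\nu-(1-\theta)^\nu w$, because the coefficients of $w^i$ agree for $i\ne1$ and both sides vanish at $w=1$. For $\lambda\in[1/\kappa,1]$, set

$$
b=\frac{\alpha\lambda-\alpha^2/\kappa}{\theta}\in\Big[\frac\alpha{2\kappa},\,2\alpha\Big].
$$

Then $(\psi+\lambda\chi)(z/\theta)=(1-z)^\nu+bz$, and therefore

$$
\frac1{(\psi+\lambda\chi)(z/\theta)}=\frac{R_b/b}{1-(1-z)R_b},\qquad
T_\lambda(z/\theta)=\frac{\lambda}{\lambda-\alpha/\kappa}\cdot\frac{zR_b}{1-(1-z)R_b}.
$$

The scalar prefactor is at most $1/(1-\alpha)$. Choose $\alpha$ small, independently of $\kappa$. The first series then has bounded $\ell_1$ norm over $\lambda\in[1/\kappa,1]$. Moreover, for some $c<1$ and all such $\lambda$,

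$$
\gamma\max_{|z|\le1}|T_\lambda(z/\theta)|\le c,\qquad\text{and, if }\nu<\nu_\gamma,\qquad\gamma\|T_\lambda(\cdot/\theta)\|_1\le c.\tag{5.1}
$$

Since $\sum_j\eta_j\theta^{-j}\le\sum_ii\left|\binom\nu i\right|<\infty$, the finite-memory versions of $\psi(\cdot/\theta)$ converge in $\ell_1$. By a Neumann series, the same conclusions hold for a large finite $m$, with a slightly larger $c<1$.

For part 1, an eigenvalue $1/w$ with $|w|\le1/\theta$ would give a vector $x\neq0$ with $x(i)=\gamma T_{\lambda_i}(w)(P\Pi^\mu x)(i)$. At a coordinate of largest modulus, this contradicts (5.1).

For part 2, solve (4.1) by generating functions. The series of $x(i)$ is $T_{\lambda_i}$ times that of $u(i)$, plus $p_i/(\psi+\lambda_i\chi)$. Here $p_i$ is a polynomial that depends linearly on the initial state. Since $T_\lambda(0)=0$ and $\|u_k\|_\infty\le\gamma\|x_k\|_\infty$, every unit initial state satisfies

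$$
\theta^{-k}\|x_k\|_\infty\le C+c\max_{0\le j<k}\theta^{-j}\|x_j\|_\infty ,
$$

with $C$ independent of the switching. Hence $\|x_k\|_\infty\le C\theta^k/(1-c)$. The stored residuals decay at the same rate. ∎

## 6 An instance that constrains every recursion

We now show that the $\ell_1$ condition used above is essentially necessary.

**Definition 6.1.** For $\kappa\ge2$, let $N=\lceil\kappa^2\rceil$. In the instance $\mathcal M_\kappa$, the state set and the action set both equal

$$
\{0,\dots,N\}\times\mathbb Z_N\times\{+1,-1\}.
$$

Action $a$ leads from every state to state $a$, and all rewards are zero. If $a=(l,i,\pm1)$, the pair $(s,a)$ has weight $\kappa^{-l/N}$. We call $l$ the *level* of $a$.

**Definition 6.2.** Let $K$ be a real power series with $K(0)=0$. The family $T_\lambda=\lambda K/(1+\lambda K)$ is *$(M,\kappa)$-bounded* if $\|T_\lambda\|_1\le M$ and $T_\lambda(1)=1$ for all $\lambda\in[1/\kappa,1]$.

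For Algorithm 1, $K=\chi/\psi$.

**Lemma 6.1.** *Suppose Algorithm 1 has JSR at most $r$ on $\mathcal M_\kappa$, where $0<r\le1-1/\kappa$. For large $\kappa$, its family $T_\lambda$ is $(1/\gamma+o(1),\kappa)$-bounded, where $o(1)$ depends only on $\gamma$ and $\kappa$. Moreover,*

$$
1-T_{1/\kappa}(w)\le\frac{2(1-w)}{\gamma(1-r)},\qquad 0\le w\le1.\tag{6.1}
$$

*Proof.* Fix a level $l$, and let $\lambda=\kappa^{-l/N}$. Embed $y\in\mathbb R^N$ by $(\iota y)(s,(l,i,\pm1))=\pm y(i)$, with value zero for actions of other levels. Then $d^\top\iota y=0$, so every correction vanishes on this subspace.

Let $B$ be a real $N\times N$ matrix with $\|B\|_\infty\le1$. In state $(l,i,\pm1)$, choose action $(l,j,\pm\operatorname{sgn}B_{ij})$ with probability $|B_{ij}|$. Put all remaining probability, in all states, on an action of another level. This policy satisfies $P\Pi^\mu\iota y=\iota By$. The SLS therefore contains every solution of

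$$
(\psi+\lambda\chi)y=\lambda\chi u,\qquad u_k=\gamma B_ky_k,\qquad\|B_k\|_\infty\le1.\tag{6.2}
$$

*Constant policies.* Every complex $z$ with $|z|\le1/2$ is an eigenvalue of such a $B$, as a scaled $2\times2$ rotation shows. A root $w$ of $\psi+\lambda\chi-\gamma z\lambda\chi$ then gives a trajectory proportional to $w^{-k}$. Hence there is no root in $|w|<1/r$.

Taking $z=0$ shows that $T_\lambda$ is analytic in this disc and that $T_\lambda(1)=1$. Varying $z$ shows that $|T_\lambda|\le2/\gamma$ there. Cauchy's estimate for the derivative gives (6.1). The coefficients $a_j$ of $T_\lambda$ satisfy $|a_j|\le2r^j/\gamma$.

*Periodic policies.* Choose an $N$-periodic sequence $\varsigma_j\in\{\pm1\}$ with $\varsigma_ja_j=|a_j|$ for $1\le j\le N$. For $k\in\mathbb Z$, put

$$
u_k(i)=\varsigma_{i-k},\qquad y_k=\sum_{j\ge1}a_ju_{k-j}.
$$

The first equation in (6.2) holds, and $y_k(k\bmod N)=S:=\sum_ja_j\varsigma_j$ for every $k$.

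If $S\ge1/\gamma$, let $B_k$ have $u_k/(\gamma S)$ in column $k\bmod N$ and zeros elsewhere. Then (6.2) has a nonzero periodic solution, which contradicts $r<1$. Thus $S<1/\gamma$, and

$$
\|T_\lambda\|_1\le S+2\sum_{j>N}|a_j|\le\frac{1+4\kappa e^{-\kappa}}\gamma .
$$

*Intermediate weights.* For $\kappa^{-1/N}\le q\le1$, we have $T_{q\lambda}=qT_\lambda/(1-(1-q)T_\lambda)$. Since $\kappa^{-1/N}\to1$, a Neumann series extends the bound to all weights in $[1/\kappa,1]$ with a loss of $o(1)$. ∎

## 7 Optimality of the fractional order

The lower bound rests on the following statement about power series.

**Proposition 7.1.** *There is $\sigma_0>0$ with the following property. Let $1<\nu<1+\sigma_0$, $M<M_\nu$ and $\kappa\ge2$. Every $(M,\kappa)$-bounded family has a point $w\in(0,1)$ such that*

$$
1-w\le C_\nu\kappa^{-1/\nu},\qquad T_{1/\kappa}(w)\le3/4 ,
$$

*where $C_\nu$ depends only on $\nu$.*

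The proof uses four lemmas. Fix such a family, and write $\sigma=\nu-1$ and $\omega=\omega_\nu$. We take $\sigma$ below an absolute constant, so that Lemma 3.2 applies and $M_\nu\le2$. In these lemmas, $O(\cdot)$ and $o(1)$ refer to $\sigma\to0$, uniformly in the family and in $\kappa$.

We first pass to continuous time. Replace each $w^j$ by the probability density $t^{2j-1}e^{-t}/(2j-1)!$, whose Laplace transform is $(1+s)^{-2j}$. Products become convolutions. Let $f_\lambda$ and $g$ be the images of $T_\lambda$ and $K$.

Since $K=\sum_{p\ge1}T_1^p$, $T_1(0)=0$ and $\|T_1\|_1\le2$, the coefficients of $K$ satisfy $\sum_j|K_j|4^{-j}\le1$. Hence $g$ is continuous and $|g(t)|\le2\sinh2t$. In particular, $|g(t)|\le8t$ on $[0,1]$. Because $M<1+2\omega$, every $\lambda\in[1/\kappa,1]$ satisfies

$$
\lambda g=f_\lambda+\lambda f_\lambda*g,\qquad\int f_\lambda=1,\qquad\int f_\lambda^-<\omega,\qquad\int f_\lambda^+<1+\omega.\tag{7.1}
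$$

For a constant $c>0$ and any $\lambda>0$, define

$$
\tau_\lambda=(c\lambda)^{-1/\nu},\qquad\phi^\lambda(t)=\phi_\nu(t/\tau_\lambda),\qquad h^\lambda=-(\phi^\lambda)',\qquad W_\lambda=[0,t_\nu\tau_\lambda].
$$

The window $W_\lambda$ grows as $\lambda$ decreases, and $h^\lambda\ge0$ on it. The comparison function is

$$
\zeta_\lambda(t)=1-\phi^\lambda(t)-\lambda(g*\phi^\lambda)(t)\quad(t\ge0),\qquad\zeta_\lambda(t)=1\quad(t<0).
$$

In control terms, $1-\zeta_\lambda$ is the input for which the filter $f_\lambda$ has tracking error $\phi^\lambda$. If this input stayed in $[0,1]$ and reached one at the end of $W_\lambda$, the output would be $1+\omega$, which (7.1) forbids.

**Lemma 7.1.** *For $t\ge0$,*

$$
\zeta_\lambda(t)=\int_0^\infty f_\lambda(a)\zeta_\lambda(t-a)\,da-\phi^\lambda(t)\qquad(1/\kappa\le\lambda\le1),\tag{7.2}
$$

$$
\zeta_\lambda=q\,\zeta_{\lambda'}+(1-q)\,h^\lambda*\zeta_{\lambda'}\qquad(\lambda,\lambda'>0,\ q=\lambda/\lambda').\tag{7.3}
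$$

*Moreover, $c$ can be chosen, depending only on $\nu$, so that $\zeta_\lambda>0$ on $W_\lambda\setminus\{0\}$ for all $\lambda\ge1/2$.*

*Proof.* By (7.1), $f_\lambda*(1-\zeta_\lambda)=\lambda g*\phi^\lambda=1-\zeta_\lambda-\phi^\lambda$. Since $\int f_\lambda=1$, this is (7.2).

The transform of $\phi^\lambda$ is $s^{\nu-1}/(s^\nu+c\lambda)$. With $g_0(t)=ct^{\nu-1}/\Gamma(\nu)$, comparison of transforms gives

$$
1-\phi^\lambda=\lambda g_0*\phi^\lambda,\qquad\lambda\phi^\lambda=q\lambda'\phi^{\lambda'}+(1-q)h^\lambda*(\lambda'\phi^{\lambda'}).
$$

The first identity says that $\zeta_\lambda=(g_0-g)*(\lambda\phi^\lambda)$. Convolving the second with $g_0-g$ proves (7.3).

Finally, there is $c_1>0$ with $1-\phi_\nu(t)\ge c_1t^\nu$ on $[0,t_\nu]$. Choose $c>4/c_1$ so large that $W_{1/2}\subset[0,1]$. For $\lambda\ge1/2$ and $0<t\in W_\lambda$, we get $\zeta_\lambda(t)\ge\lambda(c_1ct^\nu-4t^2)>0$. ∎

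Fix this $c$, and let $b(\lambda)=\zeta_\lambda(t_\nu\tau_\lambda)$ be the value at the end of the window. The function $b$ is continuous. The next lemma shows that negativity can enter the window only through that endpoint.

**Lemma 7.2.** *Let $0<\lambda_0\le1/2$. If $b\ge0$ on $[\lambda_0,1/2]$, then $\zeta_\lambda\ge0$ on $W_\lambda$ for all $\lambda\ge\lambda_0$.*

*Proof.* Put $z_\lambda=\zeta_\lambda/\lambda$. Letting $\lambda'\to\lambda$ in (7.3) gives $\partial_\lambda z_\lambda=-\lambda^{-1}h^\lambda*z_\lambda$.

Take $\lambda\in[\lambda_0,1/2]$ and $t\in W_\lambda$. Let $\lambda_1$ be the largest number in $[\lambda,1/2]$ with $t\in W_{\lambda_1}$. Either $\lambda_1=1/2$ or $t$ is the endpoint of $W_{\lambda_1}$. In both cases $z_{\lambda_1}(t)\ge0$, so

$$
z_\lambda(t)\ge\int_\lambda^{\lambda_1}(h^y*z_y)(t)\,\frac{dy}y .
$$

For these $y$, the kernel $h^y$ is nonnegative on $[0,t]$ and has mass at most two there. Hence $V(\lambda)=\max_{W_\lambda}z_\lambda^-$ satisfies $V(\lambda)\le2\int_\lambda^{1/2}V(y)\,dy/y$. Gronwall's inequality gives $V=0$. ∎

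Let $\bar t<t_\nu$ be the point where $\phi_\nu(\bar t)=\omega$. By Lemma 3.2, $|\phi_\nu|\le\omega$ on $[\bar t,\infty)$. Also $\bar t\ge t_\nu/2\ge1/4$, because

$$
\phi_\nu(t_\nu/2)=e^{-t_\nu/2}+O(\sigma)=\sigma^{1/2+o(1)}>\omega .
$$

**Lemma 7.3.** *Let $\lambda\in[1/\kappa,1]$, and suppose $\zeta_\lambda\ge0$ on $W_\lambda$. Then:*

1. *$\zeta_\lambda\le1$ on $[0,\bar t\tau_\lambda]$;*
2. *$\int_0^{\tau_\lambda/4}|f_\lambda|\le1/2$;*
3. *$-\epsilon\le\zeta_\lambda\le1+\epsilon$ on $[0,2t_\nu\tau_\lambda]$, where $\epsilon=(1+4\omega)^{\lceil8t_\nu\rceil}-1=O(\sigma)$.*

*Proof.* Rescale time so that $\tau_\lambda=1$, and drop the index $\lambda$.

For part 1, note that $\zeta(0)=0$. If $t\in(0,\bar t]$ were the first point with $\zeta(t)=1$, then (7.2) would give $1\le\int f^+-\omega<1$.

For part 2, let $u=1-\zeta$. On $[0,1/4]$ we have $0\le u\le1$ and $u=\phi_\nu+f*u$. Therefore $u\ge\phi_\nu(1/4)-\omega$ there. Evaluating the identity at $1/4$ gives

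$$
1\ge\phi_\nu(1/4)+\big(\phi_\nu(1/4)-\omega\big)\int_0^{1/4}f^+-\omega .
$$

Hence $\int_0^{1/4}|f|\le e^{1/4}-1+o(1)<1/2$.

For part 3, let $Z(t)=\sup_{a\le t}|\zeta(a)-1/2|$. This function is finite and nondecreasing, and it equals $1/2$ for $t\le\bar t$. For larger $t$, subtract $1/2$ from (7.2) and split the integral at $1/4$. Part 2 and $\|f\|_1\le1+2\omega$ give

$$
Z(t)\le\tfrac12Z(t)+(\tfrac12+2\omega)Z(t-\tfrac14)+\omega .
$$

Equivalently, $Z(t)+\frac12\le(1+4\omega)\big(Z(t-\frac14)+\frac12\big)$. At most $\lceil8t_\nu\rceil$ iterations give $Z(2t_\nu)\le\frac12+\epsilon$. Finally, $\omega t_\nu=O(\sigma)$ by Lemma 3.2. ∎

Part 1 does not cover the whole window. To close the gap, we use the constraint at twice the weight.

**Lemma 7.4.** *One has $b(\lambda)>0$ for all $\lambda\ge1/\kappa$.*

*Proof.* Otherwise, let $\lambda\in[1/\kappa,1/2)$ be the largest zero of $b$. By Lemma 7.2, the hypothesis of Lemma 7.3 holds at both $\lambda$ and $2\lambda$. Rescale time so that $\tau_\lambda=1$. Since $2\tau_{2\lambda}\ge1$, part 3 of Lemma 7.3 gives

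$$
-\epsilon\le\zeta_{2\lambda}\le1+\epsilon\quad\text{on }[0,t_\nu].
$$

Define

$$
J(t)=\int_0^te^{-(t-a)}\big(\zeta_{2\lambda}(a)+\epsilon\big)\,da .
$$

By (7.3) with $q=1/2$ and the $L^1$ estimate in Lemma 3.2,

$$
2\zeta_\lambda(t)=\zeta_{2\lambda}(t)+J(t)+O(\sigma),\qquad0\le t\le t_\nu.\tag{7.4}
$$

At $t=t_\nu$ the left side vanishes, so $J(t_\nu)=O(\sigma)$. The function $e^tJ(t)$ is nondecreasing. Hence $J(t)\le e^{t_\nu/2}J(t_\nu)=o(1)$ on $[t_\nu/2,t_\nu]$.

By (7.4), $\zeta_\lambda\le1/2+o(1)<1$ on this interval. Part 1 of Lemma 7.3 covers $[0,t_\nu/2]$. Thus $0\le\zeta_\lambda\le1$ on all of $(-\infty,t_\nu]$, and (7.2) yields

$$
0=\zeta_\lambda(t_\nu)\ge-\int f_\lambda^-+\omega>0,
$$

a contradiction. ∎

*Proof of Proposition 7.1.* By Lemmas 7.2 and 7.4, part 2 of Lemma 7.3 applies at $\lambda=1/\kappa$, where $\tau_\lambda=(\kappa/c)^{1/\nu}$. Take $s=12/\tau_\lambda$ and $w=(1+s)^{-2}$. Then $1-w\le2s$, and

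$$
T_{1/\kappa}(w)=\int_0^\infty e^{-st}f_{1/\kappa}(t)\,dt\le\tfrac12+2e^{-3}<\tfrac34 .\qquad∎
$$

We can now identify the optimal exponent.

**Theorem 7.1.** *There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$,*

$$
\rho^\star(\gamma,\kappa)=1-\kappa^{-1/\nu_\gamma+o(1)}\qquad(\kappa\to\infty).
$$

*The lower bound holds on $\mathcal M_\kappa$ for all parameters of Algorithm 1. The upper bound is attained by Algorithm 2 with parameters that depend only on $\gamma$ and $\kappa$. Moreover,*

$$
\min_{t\ge0}E_{\nu_\gamma}(-t)=-\frac{1-\gamma}{2\gamma},\qquad1-\frac1{\nu_\gamma}\sim\frac{1-\gamma}2\log\frac1{1-\gamma}\quad(\gamma\to1).
$$

*Proof.* Let $\gamma_0=1/M_{1+\sigma_0}$, and fix $\nu\in(\nu_\gamma,1+\sigma_0)$. Then $1/\gamma<M_\nu$.

Suppose a recursion has JSR at most $r$ on $\mathcal M_\kappa$, with $0<r\le1-1/\kappa$. For large $\kappa$, Lemma 6.1 supplies the hypothesis of Proposition 7.1. Inserting the resulting $w$ into (6.1) gives

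$$
1-r\le(8C_\nu/\gamma)\,\kappa^{-1/\nu}.
$$

A recursion with JSR above $1-1/\kappa$ is slower still. Hence $q_-(\gamma)\ge1/\nu$. Letting $\nu\downarrow\nu_\gamma$ and using Theorem 5.1 proves the first claim.

The remaining formulas follow from $1+2\omega_{\nu_\gamma}=1/\gamma$ and Lemma 3.2. ∎

By comparison, the fixed-policy order in Theorem 5.1 satisfies $1-1/\bar\nu_\gamma\sim(2\sqrt2/\pi)\sqrt{1-\gamma}$.

## 8 Lower bounds for other discount factors

We have not computed $\gamma_0$, so we add two bounds that do not involve it. The first is explicit.

**Theorem 8.1.** *Let $\gamma>1/2$ and $\tilde\gamma=\sqrt{2\gamma-1}$. If $\nu\in(1,2)$ satisfies $1+2\omega_\nu>1/\tilde\gamma$, then $q_-(\gamma)\ge\tilde\gamma/(\gamma\nu)$.*

Here $\tilde\gamma^2=\gamma^2-(1-\gamma)^2$, so $\tilde\gamma$ differs from $\gamma$ only at second order. For example, $\gamma=0.99$ gives $\tilde\gamma\approx0.98995$.

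*Proof.* Choose $M=1+2\omega<2$ slightly larger than $1/\gamma$, and put $\beta=\sqrt{1-4\omega^2}$. As $M\downarrow1/\gamma$, we have $\beta\to\tilde\gamma/\gamma$. We may therefore assume $\beta(1+2\omega_\nu)\ge M$. By Lemma 6.1, it suffices to consider $(M,\kappa)$-bounded families.

Put $y=\log(1/\lambda)$, so that $\partial_yT_\lambda=T_\lambda^2-T_\lambda$. Let $G_y(t)$ be the sum of the positive coefficients of $T_\lambda$ with index at most $t$. Then $G_y\le1+\omega$, and the negative coefficients have total mass at most $\omega$. Write $\star$ for the convolution of distribution functions. Variation of constants gives, for $y_0\le y$,

$$
G_y\le e^{y_0-y}G_{y_0}+\int_{y_0}^ye^{z-y}\big(G_z\star G_z+\omega^2\big)\,dz.\tag{8.1}
$$

Define $\tau(y)=e^{\beta y/\nu}/(2t_\nu)$ and

$$
B_y(t)=\frac{1+\beta}2-\beta\phi_\nu\big(t/\tau(y)\big),\qquad t\ge0 .
$$

Its Laplace–Stieltjes transform, including the atom at zero, is $L=\frac{1-\beta}2+\beta/(1+(s\tau(y))^\nu)$. Differentiation gives $\partial_yL=L^2-L+\omega^2$. Thus $B_y$ satisfies (8.1) with equality.

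On the window $[0,t_\nu\tau(y)]$, the function $B_y$ is nonnegative and nondecreasing. At the endpoint it is at least $(1+M)/2\ge G_y$. On the initial window $[0,1/2]$, we have $G_0=0\le B_0$.

Let $V(y)$ be the supremum of $(G_z-B_z)^+$ over all $z\le y$ and their windows. For a given $t$, apply (8.1) from the first $y_0\ge0$ whose window contains $t$. Since $G\star G-B\star B=(G-B)\star(G+B)$, we obtain $V(y)\le C\int_0^yV$. Hence $V=0$.

At $y=\log\kappa$, take the point $t$ of the window where $\phi_\nu(t/\tau(y))=1/2$. It is a constant multiple of $\kappa^{\beta/\nu}$, and $G_y(t)\le1/2$. Therefore $T_{1/\kappa}(e^{-3/t})\le\frac12+2e^{-3}<\frac34$.

Now (6.1) gives $q_-(\gamma)\ge\beta/\nu$. Let $M\downarrow1/\gamma$. ∎

The second bound shows that switching costs a power of $\kappa$ at every discount factor.

**Theorem 8.2.** *For every $\gamma\in(0,1)$, one has $q_-(\gamma)>1/\bar\nu_\gamma$.*

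*Proof.* Write $\bar\nu=\bar\nu_\gamma$. If the claim fails, then along a sequence $\kappa\to\infty$ there are recursions on $\mathcal M_\kappa$ with JSR at most $r=1-\kappa^{-1/\bar\nu+o(1)}$. By Lemma 6.1, their families are $(M,\kappa)$-bounded with $M\to1/\gamma$.

For $\operatorname{Re}\xi>0$, put $w=(1-\xi)/(1+\xi)$ and $f(\xi)=1-(1-1/\kappa)T_1(w)$. Then

$$
T_\lambda(w)=\frac{\lambda(1-f)}{\lambda-1/\kappa+(1-\lambda)f}.\tag{8.2}
$$

Boundedness at $\lambda=1/\kappa$ shows that $f\ne0$. If $\operatorname{Re}f<0$, varying $\lambda$ gives $M\ge x/|x+f|$ for all $x>0$, and hence $|\sin\arg f|\ge1/M$.

Thus $f^{1/\nu'}$ maps the right half-plane into itself, where $\nu'=1+\frac2\pi\arccos(1/M)\to\bar\nu$. By the Schwarz–Pick lemma, $\xi f'(\xi)/f(\xi)\le\nu'$ for $\xi>0$.

We have $f(1)=1$. At $\xi_0=\gamma(1-r)/8$, inequality (6.1) gives $T_{1/\kappa}\ge1/2$, so $f(\xi_0)\le2/\kappa$. The nonincreasing function $\log f(\xi)-\nu'\log\xi$ therefore lies between $0$ and $o(\log\kappa)$ on $[\xi_0,1]$.

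The mean value theorem in the variable $\log\xi$ gives $\xi_1\in[\xi_0^{2/3},\xi_0^{1/3}]$ with $\xi_1f'(\xi_1)/f(\xi_1)\to\bar\nu$. The weight $\lambda=f(\xi_1)$ satisfies $\lambda\to0$ and $\kappa\lambda\to\infty$.

The self-maps $s\mapsto(f(\xi_1s)/\lambda)^{1/\nu'}$ fix $1$, and their derivatives there tend to one. By Montel's theorem and the equality case of the Schwarz lemma, they converge locally uniformly to the identity. Hence (8.2) gives

$$
T_\lambda(e^{-2\xi_1s})\to\frac1{1+s^{\bar\nu}},\qquad s>0 .
$$

The left side is the Laplace transform of a signed measure on $[0,\infty)$ of total variation at most $M$. Every weak-$*$ limit of these measures has density $h_{\bar\nu}$. Thus $M_{\bar\nu}\le1/\gamma=1/\sin(\pi\bar\nu/2)$, contrary to Lemma 3.1. ∎

## 9 Conclusion

The JSR certificate for heavy-ball corrected Q-learning can be improved to a polynomial acceleration in the sampling imbalance, in all directions and on every instance. For discount factors near one, the optimal exponent is exactly $1/\nu_\gamma$. Neither more memory, nor the residual weighting correction, nor tuning to the instance can lower it.

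Whether this formula holds for every discount factor remains open. So do the optimal exponents for time-varying coefficients and for the greedy trajectories themselves.

## Appendix A Auxiliary results

### A.1 Proof of Lemma 3.1

Let $\mathcal C$ consist of the rays $\arg s=\pm\vartheta$, oriented upward, where $\pi/2<\vartheta<\pi/\nu$. Deforming the Laplace inversion contour gives

$$
h_\nu(t)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{e^{st}}{1+s^\nu}\,ds,\qquad t>0 .
$$

On $\mathcal C$ we have $\int_0^\infty|e^{st}|\,dt=1/(|s||\cos\vartheta|)$. Locally uniformly in $\nu$,

$$
|\partial_\nu(1+s^\nu)^{-1}|\le C\,|\log s|\min(|s|,1/|s|).
$$

This bound is integrable against $|ds|/|s|$. Hence $\nu\mapsto h_\nu$ is locally Lipschitz from $[1,2)$ to $L^1$. Since $h_1=e^{-t}$, the function $M_\nu$ is finite and continuous, and $\|h_\nu-e^{-t}\|_1=O(\nu-1)$.

For $\nu>1$, the maximum of $|\hat h_\nu(\mathrm iy)|$ is $1/\sin(\pi\nu/2)$, attained at some $y\ne0$. The function $h_\nu(t)e^{-\mathrm iyt}$ does not have constant argument, so $M_\nu$ is strictly larger. Since $\int h_\nu=1<M_\nu$, the function $h_\nu$ changes sign.

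For $1\le\nu'<\nu$, let $p_x$ be the one-sided stable density with transform $\exp(-xs^{\nu'/\nu})$. It is strictly positive on $(0,\infty)$. Comparison of transforms gives $h_{\nu'}(t)=\int_0^\infty h_\nu(x)p_x(t)\,dx$. Because $h_\nu$ changes sign, the triangle inequality is strict, and $M_{\nu'}<M_\nu$. ∎

### A.2 Proof of Lemma 3.2

Take $\sigma\le1/6$ and $\vartheta=3\pi/4$. Write $h_\nu=e^{-t}+\sigma p$. On $\mathcal C$, uniformly in $\sigma$,

$$
\hat p(s)=\frac{s-s^\nu}{\sigma(1+s)(1+s^\nu)}=\frac{s-s^\nu}\sigma+O\big(|s|^2|\log s|\big).
$$

Apply Hankel's formula $\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{st}s^a\,ds=t^{-a-1}/\Gamma(-a)$. For $t\ge2$, again uniformly in $\sigma$, it gives

$$
p(t)=-\frac{1+\sigma}{\Gamma(1-\sigma)}\,t^{-2-\sigma}+O(t^{-3}\log t),\qquad p'(t)=O(t^{-3}).\tag{A.1}
$$

There is thus an absolute constant $t_0$ such that $p+p'<0$ on $[t_0,\infty)$. On this interval, $e^th_\nu(t)=1+\sigma e^tp(t)$ decreases strictly to $-\infty$.

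On $(0,t_0]$, the series $t^{-\sigma}h_\nu(t)=\sum_j(-t^\nu)^j/\Gamma(\nu j+\nu)$ converges uniformly to $e^{-t}$ as $\sigma\to0$. Hence, for small $\sigma$, the function $h_\nu$ has exactly one positive zero. Since $\phi_\nu(t)=\int_t^\infty h_\nu$, it follows that $M_\nu=1+2\omega_\nu$.

The equation $e^{-t_\nu}=\sigma|p(t_\nu)|$ and (A.1) give $t_\nu\sim\log(1/\sigma)$ and $e^{-t_\nu}=O(\sigma/t_\nu^2)$. Therefore

$$
\omega_\nu=-e^{-t_\nu}-\sigma\int_{t_\nu}^\infty p\sim\frac\sigma{t_\nu}.
$$

The $L^1$ estimate was proved in A.1. ∎
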